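# The Price of Smoothing Term by Term in Distributed Difference of Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns $n$ agents that minimize an average of differences $f_i-g_i$ of $L$-Lipschitz convex functions on $\mathbb R^p$. Khatana and Salapaka replace each function by its Moreau envelope and run gradient descent on the resulting surrogate. The smoothness of this surrogate does not depend on $p$, but it can have a strict local minimum when the objective is linear with nonzero slope. We ask how smooth a surrogate built term by term can be if its stationary points must be $(\delta,\varepsilon)$-stationary for the objective in the sense of Goldstein. For every $n\ge2$, we prove that the least possible Lipschitz constant of its gradient is $(\sqrt{2/\pi}+o(1))L\sqrt p/\delta$ as $p\to\infty$ and $\varepsilon/L\to0$. The order $L\sqrt p/\delta$ is necessary as soon as $\varepsilon/L$ is below an absolute constant. The smoothing rules may be nonlinear, may differ between agents, and may use unlimited computation. Averaging over a ball is therefore optimal, including its leading constant.

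*Keywords:* Distributed optimization, difference-of-convex (DC) functions, Moreau envelope, randomized smoothing, Goldstein stationarity, expander graphs.

## I. Introduction

Smoothing makes gradient methods available for nonsmooth problems. In a network, each agent has to smooth its own terms without seeing those of the others. We study the cost of this restriction for the problem

$$\underset{x\in\mathbb R^p}{\text{minimize}}\quad F(x)=\frac1n\sum_{i=1}^n\big(f_i(x)-g_i(x)\big),\tag{1}$$

where the convex functions $f_i,g_i$ are known only to agent $i$.

The `DDC-Consensus` algorithm of Khatana and Salapaka [1], which builds on the centralized method of [2], replaces every $f_i$ and $g_i$ by its Moreau envelope. Its step size is set by the smoothness of the surrogate, and is independent of $p$. Its target is DC criticality, which depends on the decomposition of $F$ and can hold where $F$ has a nonzero gradient. Section IV shows that such a point can attract the iterates for every value of the smoothing parameter. This raises a question: *can another local smoothing rule keep the dimension-free smoothness and produce only points that are nearly stationary for $F$ itself?* We measure stationarity in the weak sense of Goldstein [3].

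For one agent that smooths $F$ as a whole, the answer is yes: Lasry–Lions regularization [4] has smoothness $O(L/\delta)$ and yields Goldstein stationary points [5, App. B.2]. Averaging over a ball also yields such points [7] and can be done term by term, but its smoothness is of order $L\sqrt p/\delta$ [6], [8].

The existing lower bounds restrict how the smoothing is computed. Article [8] treats specific convolutions. The closest work is that of Kornowski and Shamir [9], who show that a smoother making polynomially many local queries to a nonconvex function needs smoothness $\tilde\Omega(\sqrt p)$. Deterministic query algorithms face further obstructions [10], [11]. These results do not constrain an agent that knows its convex functions completely or evaluates their proximal maps. In convex geometry, the Steiner point is an optimal Lipschitz selection from convex bodies, with constant of order $\sqrt p$ [12], but that statement concerns exact selections. We know of no earlier lower bound caused only by smoothing the terms separately.

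Our contributions are the following.

**i)** For every $n\ge2$, term-by-term smoothing that creates no false stationary points has smoothness $\Omega(L\sqrt p/\delta)$, even when a small constant error $\varepsilon/L$ is allowed. For $n\ge3$, this holds also if agents may smooth $f_i$ and $g_i$ jointly (Theorem 2).

**ii)** The optimal leading constant is $\sqrt{2/\pi}$, which is that of the ball average.

**iii)** The obstruction is present for a single pair $f,g$, and for vector fields that need not be gradients (Theorem 1). Under two additional conditions, it extends to the centralized setting of [2] and to two agents that smooth jointly (Corollary 1).

Section II reduces the question to one about pairs of convex functions. Section III proves the lower bounds. Section IV examines the Moreau surrogate, and Section V concludes.

### A. Definitions and Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $t_+=\max\{t,0\}$. The class of $L$-Lipschitz convex functions on $\mathbb R^p$ is $\mathcal C_L$. An *instance* of (1) is any choice of $f_i,g_i\in\mathcal C_L$.

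**Definition 1** (Goldstein Stationarity). For a Lipschitz function $h$ with Clarke subdifferential $\partial h$, let
$$\partial_\delta h(x)=\operatorname{conv}\bigcup_{\|x'-x\|\le\delta}\partial h(x').$$
This set is compact and convex. The point $x$ is *$(\delta,\varepsilon)$-stationary* for $h$ if $0\in\partial_\delta h(x)+\varepsilon\mathbb B$.

**Definition 2** (Smoothing Scheme). A *scheme* consists of maps $S_1,\dots,S_n$, each sending a pair $(f,g)\in\mathcal C_L^2$ to a differentiable function on $\mathbb R^p$. The *surrogate* of an instance is $\Phi=\frac1n\sum_iS_i(f_i,g_i)$. The scheme is *separable* if $\nabla S_i(f,g)=\nabla S_i(f,0)+\nabla S_i(0,g)$ for all $i,f,g$.

**Definition 3** (Smooth and Sound Schemes). A scheme is *$\beta$-smooth* if $\nabla\Phi$ is $\beta$-Lipschitz for every instance. It is *$(\delta,\varepsilon)$-sound* if, for every instance, each zero of $\nabla\Phi$ is $(\delta,\varepsilon)$-stationary for $F$.

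## II. Proposed Methodology

All schemes in this article satisfy the following normalization.

**Assumption 1.** For every $i$:

1. $S_i(f,0)$ and $S_i(0,f)$ are $L$-Lipschitz for all $f\in\mathcal C_L$.
2. If $f,g\in\mathcal C_L$ are linear, then $\nabla S_i(f,g)=\nabla f-\nabla g$.

Both parts hold whenever each term is replaced by a differentiable convex function at bounded uniform distance from it. Indeed, a convex function that grows at most like $L\|x\|$ is $L$-Lipschitz, and a bounded convex function is constant. In particular, the Moreau scheme of [1] satisfies Assumption 1. We assume no continuity, measurability or symmetry of the maps $S_i$.

### A. Approach Roadmap and Supporting Results

The benchmark is the following known result.

**Proposition 1** ([6], [7], Ball Average). *Let $X$ be uniform on $\delta\mathbb B$, and let $S_i(f,g)(x)=\mathbb E(f-g)(x+X)$. This scheme is separable, $(\delta,0)$-sound, and $\beta$-smooth with $\beta=\sqrt{2(p+1)/\pi}\,L/\delta$.*

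*Proof.* We have $\nabla\Phi(x)=\mathbb E\nabla F(x+X)\in\partial_\delta F(x)$, which gives soundness.

Let $\omega_p$ be the volume of the unit ball in $\mathbb R^p$. Two balls of radius $\delta$ whose centers are at distance $t$ have a symmetric difference of volume at most $2\omega_{p-1}\delta^{p-1}t$. The ball average of a function in $\mathcal C_L$ therefore has Hessian between $0$ and $\frac{2\omega_{p-1}L}{\omega_p\delta}I$ almost everywhere. The same constant bounds the norm of a difference of two such Hessians. Log-convexity of the Gamma function gives $2\omega_{p-1}/\omega_p\le\sqrt{2(p+1)/\pi}$. ∎

For any rule that averages over a random point of $\delta\mathbb B$, the factor $\sqrt p$ is easy to explain. The point has spread at most about $\delta/\sqrt p$ in a typical direction $\sigma$, so the kink of $|\langle\sigma,x\rangle|$ is rounded only over that width.

A general rule has no such random point. We show that soundness produces one for each *bounded* list of test functions (Lemma 4). A direct comparison of all $p$ coordinates would need a long list and would accumulate the error $\varepsilon$. We avoid this with convex potentials on an expander graph (Lemma 6), which make the thinness of the ball visible in a bounded list.

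Several ideas come from elsewhere. Averaging a nonlinear map by an invariant mean goes back to Lindenstrauss [13]. Lemma 3 resembles the derivation of linear opinion pools from marginalization [14], and the measures of Lemma 4 resemble the local distributions of Sherali–Adams relaxations [15]. The use of expanders to stop additivity errors from accumulating is due to Kalton and Roberts [16]. Their argument splits sets, whereas our test functions must remain convex and Lipschitz.

### B. Reduction to Two Convex Functions

**Definition 4** (Consistent Field). An *$(L,\beta,\delta,\varepsilon)$-field* is a bounded family of vectors $T_xf\in\mathbb R^p$, indexed by $x\in\mathbb R^p$ and $f\in\mathcal C_L$, such that for all $x,x',f,g$,

$$T_xf-T_xg\in\partial_\delta(f-g)(x)+\varepsilon\mathbb B,\tag{2}$$
$$\|T_xf-T_{x'}f\|\le\beta\|x-x'\|+\varepsilon.\tag{3}$$

**Lemma 1.** *Consider a $\beta$-smooth, $(\delta,\varepsilon)$-sound scheme. Suppose that $n\ge3$, or that $n=2$ and the scheme is separable. Then $T_xf=\frac1n\sum_i\nabla S_i(f,0)(x)$ is an $(L,\beta,\delta,10\varepsilon)$-field.*

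*Proof.* The map $x\mapsto T_xf$ is the surrogate gradient when every agent holds $(f,0)$. It is thus $\beta$-Lipschitz, and it is bounded by $L$. To prove (2), fix $x$ and write $A_if=\nabla S_i(f,0)(x)$ and $B_ig=-\nabla S_i(0,g)(x)$.

Let $n\ge3$ and form $\nu=\lfloor n/3\rfloor$ disjoint triples $(i,j,l)$ of agents. In each triple, give $(f,0)$ to agent $i$, give $(0,g)$ to agent $j$, and give the linear pair $(\langle B_jg,\cdot\rangle,\langle A_if,\cdot\rangle)$ to agent $l$. Any remaining agents hold $(0,0)$. By Assumption 1, this is an instance with $\nabla\Phi(x)=0$. Since $n/\nu\le5$, soundness gives
$$\frac1\nu\sum_{(i,j,l)}(A_if-B_jg)\in\partial_\delta(f-g)(x)+5\varepsilon\mathbb B.$$
Averaging over the $n$ cyclic shifts of the triples yields
$$T_xf-\frac1n\sum_jB_jg\in\partial_\delta(f-g)(x)+5\varepsilon\mathbb B.\tag{4}$$

For $n=2$, give $(f,g)$ to agent $i$ and $(\langle B_ig,\cdot\rangle,\langle A_if,\cdot\rangle)$ to the other agent. Separability gives $\nabla\Phi(x)=0$, and averaging over $i$ again yields (4).

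Taking $f=g$ in (4) shows that $\|T_xg-\frac1n\sum_jB_jg\|\le5\varepsilon$. Together with (4), this proves (2) with error $10\varepsilon$. ∎

## III. Lower Bound Analysis

### A. Parameters and Symmetrization

Fix $\eta\le1/20$ with $1/\eta$ a positive integer. We choose the following quantities in order. **All of them depend on $\eta$ only.**

1. Choose an even $D$ with $2\sqrt{D-1}+1\le\eta^4D$. By Friedman's theorem [17], for every large $N$ there is a simple $D$-regular graph on $N$ vertices whose nontrivial eigenvalues have modulus at most $2\sqrt{D-1}+1$. Its normalized adjacency matrix $P$ satisfies
$$\|Pz-\operatorname{mean}(z)\mathbf 1\|\le\eta^4\|z\|\qquad(z\in\mathbb R^N).\tag{5}$$

2. Choose an even multiple $k\ge4\eta^{-4}$ of $1/\eta$, and a finite list $\Sigma$ of unit vectors in $\mathbb R^k$, such that for all unit vectors $e$ and all $r\ge0$,
$$\frac{\#\{\sigma\in\Sigma:\sqrt k\,|\langle\sigma,e\rangle|<r\}}{|\Sigma|}\ge\Pr(|Z|<r)-\eta.\tag{6}$$
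Here $Z$ is standard normal. For large $k$, the uniform measure on the sphere satisfies (6) with error $\eta/2$. A large sample from it then works, by the uniform law of large numbers for slabs.

3. Put $\kappa=(k+2)^{-1/2}$, $m=4D+2+2D|\Sigma|$, $M=(3m/\eta)^2$ and $\varepsilon_\eta=\eta\kappa/(7M^3)$.

Consider an $(L,\beta,\delta,\varepsilon)$-field with $\varepsilon\le\varepsilon_\eta L$. Rescaling arguments and values preserves $\beta\delta/L$ and $\varepsilon/L$, so we take $L=1$ and $\delta=(1-\eta)\sqrt p$.

Let $N=\lfloor(p-2)/k\rfloor$ and $R=\sqrt{kN}$. We take $p$ large enough that the graph exists and $\delta<R$. Write $x=(x_1,x_2,y,\dots)$, where $y=(y_1,\dots,y_N)$ has one block $y_v\in\mathbb R^k$ for each vertex $v$. Let $Y=\{y:\|y\|<R\}$.

**Lemma 2.** *There is a map $\Lambda:\mathcal C_1\to\mathbb R^p$ with the following properties.*

1. *If $\langle d,\nabla f-\nabla g\rangle\le c$ almost everywhere on $\{\|x\|<R\}$, then $\langle d,\Lambda f-\Lambda g\rangle\le c+\varepsilon\|d\|$.*
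2. *$\Lambda(f\circ Q)=Q^\top\Lambda f$ for every signed permutation matrix $Q$. In particular, $\Lambda0=0$.*
3. *$\|\Lambda(f(\cdot+a))-\Lambda f\|\le\beta\|a\|+\varepsilon$ for every $a\in\mathbb R^p$.*

*Proof.* The abelian group $\mathbb R^p$ has a translation-invariant mean $\mathsf M$, defined on all bounded functions. Applying it coordinatewise, set
$$\Lambda f=\operatorname*{avg}_Q\ \mathsf M_h\ Q^\top T_h\big[f(Q^\top(\cdot-h))\big],$$
where $Q$ ranges over the signed permutation matrices.

Means preserve membership in compact convex sets, so (2) gives $\Lambda f-\Lambda g\in\partial_\delta(f-g)(0)+\varepsilon\mathbb B$. The Clarke subdifferential is the convex hull of limits of gradients taken outside any given null set [18, Thm. 2.5.1]. Since $\delta<R$, claim 1 follows.

Reindexing the average over $Q$ proves claim 2. By invariance of $\mathsf M$, replacing $f$ by $f(\cdot+a)$ has the same effect as replacing $T_h$ by $T_{h+Qa}$. Hence (3) proves claim 3. ∎

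We write $\lambda(f)=\langle e_1,\Lambda f\rangle$.

### B. Test Functions and Local Probability Measures

A *threshold* is an ordered pair $(U,V)$ of convex $\sqrt k$-Lipschitz functions of $y\in\mathbb R^{kN}$. We denote it by the function $\tau=(U-V)/2$, with the pair understood, and we let $-\tau$ denote $(V,U)$. For $1\le j\le M$, put $s_j=x_1+(j/M)x_2$ and
$$G_{j,\tau}(x)=\frac\kappa M\max\{V(y)+s_j,\ U(y)-s_j\}.$$
This function is convex and $(1/M)$-Lipschitz. Almost everywhere, its derivative in $x_1$ is $\frac\kappa M\operatorname{sgn}(s_j-\tau(y))$. Define
$$q(\tau)=\frac12+\frac1{2\kappa}\sum_{j=1}^M\lambda(G_{j,\tau}).$$
This number will act as the probability of an event $s>\tau(y)$. Reflecting $(x_1,x_2)$ and using Lemma 2.2 gives $q(-\tau)=1-q(\tau)$.

**Lemma 3.** *For each $j$, let $G_j$ be either zero or $G_{j,\tau_j}$ for some threshold $\tau_j$. Then*
$$\Big|\lambda\Big(\sum_jG_j\Big)-\sum_j\lambda(G_j)\Big|\le3M^3\varepsilon.$$

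*Proof.* Let $H_i=\sum_{l<i}G_l$. For $i<j$, put
$$\Delta_{ij}=\Lambda(H_i+G_i+G_j)-\Lambda(H_i+G_i)-\Lambda(H_i+G_j)+\Lambda H_i.$$
All four arguments lie in $\mathcal C_1$. The function $G_i$ is constant along $d_i=e_2-(i/M)e_1$, and $\|d_i\|\le\sqrt2$. Pairing the terms that differ by $G_i$ and applying Lemma 2.1 to $\pm d_i$, we get $|\langle d_i,\Delta_{ij}\rangle|\le2\sqrt2\,\varepsilon$. The same bound holds for $d_j$.

Since $d_i-d_j=\frac{j-i}Me_1$, it follows that $|\langle e_1,\Delta_{ij}\rangle|\le4\sqrt2M\varepsilon$. Telescoping, first in $i$ and then in $j$, gives
$$\sum_{i<j}\Delta_{ij}=\Lambda\Big(\sum_jG_j\Big)-\sum_j\Lambda G_j.$$
There are fewer than $M^2/2$ terms on the left. ∎

**Lemma 4.** *For any thresholds $\tau_1,\dots,\tau_m$, there is a finitely supported random point $(s,y)\in\mathbb R\times Y$ such that, for every $l$, we have $s\ne\tau_l(y)$ and*
$$|\Pr(s>\tau_l(y))-q(\tau_l)|\le\eta.$$

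*Proof.* Let $\mathcal P\subset\mathbb R^m$ be the convex hull of the sign vectors $(\operatorname{sgn}(s-\tau_l(y)))_l$ that have no zero entry, where $(s,y)\in\mathbb R\times Y$. Let $h_{\mathcal P}$ be its support function, and put $\psi_l=2q(\tau_l)-1$. We need to show that $\psi$ is within $2\eta$ of $\mathcal P$ in the maximum norm. By separation, it suffices to prove $\langle c,\psi\rangle\le h_{\mathcal P}(c)+2\eta$ whenever $\|c\|_1=1$.

Choose independent labels $l(1),\dots,l(M)$ with $\Pr(l(j)=l)=|c_l|$. Let $f$ be the sum of the functions $G_{j,\tau_{l(j)}}$ with $c_{l(j)}>0$, and let $g$ be the sum of those with $c_{l(j)}<0$. Put
$$Z_l=\max_{J\le M}\Big|\sum_{j\le J}\big(\mathbf 1\{l(j)=l\}-|c_l|\big)\Big|.$$
Doob's $L^2$ inequality gives $\mathbb EZ_l\le\sqrt M$.

For almost every $x$, all the numbers $s_j-\tau_l(y)$ are nonzero. For fixed $l$ they are monotone in $j$, so their sign changes at most once. Consequently,
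$$\Big|\sum_j\big(\mathbf 1\{l(j)=l\}-|c_l|\big)\operatorname{sgn}(s_j-\tau_l(y))\Big|\le3Z_l.$$
Almost everywhere on $\{\|x\|<R\}$, we therefore have
$$\frac{\langle e_1,\nabla f-\nabla g\rangle}\kappa\le\frac1M\sum_{j,l}c_l\operatorname{sgn}(s_j-\tau_l(y))+\frac3M\sum_lZ_l\le h_{\mathcal P}(c)+\frac3M\sum_lZ_l.$$
Apply Lemma 2.1, expand $\lambda(f)$ and $\lambda(g)$ by Lemma 3, and take expectations over the labels. This gives
$$\langle c,\psi\rangle\le h_{\mathcal P}(c)+\frac{3m}{\sqrt M}+\frac{(6M^3+1)\varepsilon}\kappa\le h_{\mathcal P}(c)+2\eta.\qquad∎$$

Write $w\sim v$ for adjacency, and define
$$\rho_v=\frac{\|y_v\|}{\sqrt k},\qquad\bar\rho_v=(P\rho)_v=\frac1D\sum_{w\sim v}\rho_w.$$
We use the threshold $\bar\rho_v/\eta$, with pair $(2\bar\rho_v/\eta,0)$. For a fixed $t>0$ and $\sigma\in\Sigma$, we also use
$$\tau^\pm_{w,\sigma}=\sqrt k\,(\langle\sigma,y_w\rangle\pm t),$$
with pairs $(\tau^\pm_{w,\sigma},-\tau^\pm_{w,\sigma})$.

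**Lemma 5.** *For all vertices $v,w$ and all $\sigma\in\Sigma$:*

1. $q(\tau^-_{w,\sigma})-q(\tau^+_{w,\sigma})\le(1+\eta)\beta t+\eta$.
2. $q(\bar\rho_v/\eta)\le3\eta$.

*Proof.* For claim 1, let $\hat\sigma\in\mathbb R^p$ equal $\sigma$ in block $w$ and zero elsewhere. Put
$$H^\pm=\sum_jG_{j,\tau^\pm_{w,\sigma}}=\frac\kappa M\sum_j|s_j-\tau^\pm_{w,\sigma}|,\qquad W=\Lambda H^--\Lambda H^+.$$
Since $H^+=H^-(\cdot+2t\hat\sigma)$, Lemma 2.3 gives $\|W\|\le2\beta t+\varepsilon$. Both functions are constant along $d=\sqrt k\,e_1+\hat\sigma$, so Lemma 2.1 gives $|\langle d,W\rangle|\le\varepsilon\sqrt{k+1}$. Hence $\langle e_1,W\rangle\le2\beta t/\sqrt k+2\varepsilon$. By Lemma 3,
$$q(\tau^-_{w,\sigma})-q(\tau^+_{w,\sigma})\le\beta t\sqrt{1+2/k}+4M^3\varepsilon/\kappa\le(1+\eta)\beta t+\eta.$$

For claim 2, put $\tau=\bar\rho_v/\eta$. Split the blocks $y_w$ with $w\sim v$ into $K=Dk/2$ coordinate pairs $\xi_1,\dots,\xi_K$, and let $\xi_0=(x_1,x_2)$. Fix $j$ and put $r_l=\langle(1,j/M),\xi_l\rangle$, so that $r_0=s_j$. Cauchy–Schwarz gives
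$$\sum_{l\ge1}|r_l|\le\sqrt k\sum_{w\sim v}\|y_w\|=2K\bar\rho_v.\tag{7}$$

The number $h=2\eta K$ is an integer. Let $f$ be $2\kappa/M$ times the sum of the $h$ largest of $r_0,\dots,r_K$. This function is convex, and its Lipschitz constant is at most $2\kappa\sqrt{2h}/M\le1$.

Let $d$ be the sum of the first coordinate vectors of the $K+1$ pairs. Then $\langle d,\nabla f\rangle=2\kappa h/M$. Since $f$ is invariant under permutations of the pairs, Lemma 2.2 gives $\langle d,\Lambda f\rangle=(K+1)\lambda(f)$. Comparing $f$ with zero in Lemma 2.1 yields
$$\lambda(f)\le4\eta\kappa/M+\varepsilon.$$

If $r_0>\tau$, then (7) shows that fewer than $h$ of the other $r_l$ are at least $r_0$. The derivative of $f$ in $x_1$ is then $2\kappa/M$, and elsewhere it is nonnegative. Thus $\langle e_1,\nabla G_{j,\tau}-\nabla f\rangle\le-\kappa/M$ almost everywhere, and
$$\lambda(G_{j,\tau})\le(4\eta-1)\kappa/M+2\varepsilon.$$
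Summing over $j$ gives $q(\tau)\le2\eta+M\varepsilon/\kappa\le3\eta$. ∎

### C. Convex Potentials on the Expander

The next lemma gives potentials that are large wherever $\bar\rho_v$ substantially exceeds one, and that drop steeply along most edges leaving such a vertex.

**Lemma 6.** *There are nonnegative, convex, $1$-Lipschitz functions $u_1,\dots,u_N$ of $y$ such that, on $Y$,*
$$\bar\rho_v\le1+\eta+\eta^2u_v,\qquad\frac1D\sum_{w\sim v}u_w\le\eta^2(u_v+2).\tag{8}$$

*Proof.* Put $b_j=(1+\eta)\eta^{2j}$, and define functions of $y$ with values in $\mathbb R^N$ by
$$z^{(0)}=\rho,\qquad z^{(j+1)}=\eta^{-2}\big(Pz^{(j)}-b_j\mathbf 1\big)_+.$$
Their coordinates are nonnegative and convex, because $P$ has nonnegative entries.

We claim that $\|z^{(j)}\|\le b_j\sqrt N$ on $(1+\eta)Y$. This holds for $j=0$. If it holds for $j$, then $\operatorname{mean}(z^{(j)})\le b_j$, and (5) gives
$$\|z^{(j+1)}\|\le\eta^{-2}\big\|Pz^{(j)}-\operatorname{mean}(z^{(j)})\mathbf 1\big\|\le\eta^2\|z^{(j)}\|\le b_{j+1}\sqrt N.$$

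Let $u=\sum_{j\ge1}z^{(j)}$. Since $\sum_{j\ge1}b_j\le2\eta^2$, each $u_v$ is convex on $(1+\eta)Y$ with values in $[0,2\eta^2\sqrt N]$. Its subgradients on $Y$ therefore have norm at most
$$\frac{2\eta^2\sqrt N}{\eta R}=\frac{2\eta}{\sqrt k}\le1.$$
We extend $u_v$ from $Y$ to the whole space by $\inf_{y'\in Y}\{u_v(y')+\|y-y'\|\}$.

By construction, $Pz^{(j)}\le\eta^2z^{(j+1)}+b_j\mathbf 1$. The case $j=0$ gives the first inequality of (8). Summing over $j\ge1$ gives the second. ∎

### D. Main Results

**Theorem 1.** *For every $\gamma>0$ there are $\varepsilon_0>0$ and $p_0$ such that every $(L,\beta,\delta,\varepsilon)$-field with $p\ge p_0$ and $\varepsilon\le\varepsilon_0L$ satisfies*
$$\beta\ge\Big(\sqrt{2/\pi}-\gamma\Big)\frac{L\sqrt p}\delta.$$

*Proof.* We work in the setting of Section III-A, with $t=\sqrt\eta+\eta$.

*Step 1: choice of a vertex.* For adjacent $v,w$, consider the threshold
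$$\tau_{vw}=(u_v-u_w-1)_+,$$
with pair $(2\max\{u_v-1,u_w\},2u_w)$. The numbers $\sum_{w\sim v}(q(\tau_{vw})-q(\tau_{wv}))$ sum to zero over $v$. Fix a vertex $v$ for which this number is nonnegative.

Apply Lemma 4 to the $m$ thresholds
$$\pm\tau_{vw},\quad\pm\tau_{wv},\quad\pm\bar\rho_v/\eta,\quad\tau^\pm_{w,\sigma}\qquad(w\sim v,\ \sigma\in\Sigma).$$
For $\tau$ equal to $\tau_{vw}$, $\tau_{wv}$ or $\bar\rho_v/\eta$, the identity $q(-\tau)=1-q(\tau)$ gives
$$\big|\Pr(|s|<\tau)-(1-2q(\tau))\big|\le2\eta.\tag{9}$$
By the choice of $v$,
$$\frac1D\sum_{w\sim v}\Pr(|s|<\tau_{vw})\le\frac1D\sum_{w\sim v}\Pr(|s|<\tau_{wv})+4\eta.\tag{10}$$

*Step 2: the random point is small in the blocks adjacent to $v$.* The inequality $|s|<\tau_{wv}$ requires $u_w>u_v+1$. By (8) and Markov's inequality, at each $y\in Y$ this holds for at most a fraction $2\eta^2$ of the neighbors $w$. The right side of (10) is thus at most $2\eta^2+4\eta$.

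Suppose that $u_v\ge2|s|+2$. By (8), at most a fraction $4\eta^2\le1/2$ of the neighbors have $u_w\ge u_v/2$. All other neighbors satisfy $\tau_{vw}>u_v/2-1\ge|s|$. Hence (10) implies
$$\Pr(u_v\ge2|s|+2)\le2(2\eta^2+4\eta)\le9\eta.$$

Lemma 5.2 and (9) give $\Pr(|s|<\bar\rho_v/\eta)\ge1-8\eta$. Therefore the event
$$E=\{u_v<2|s|+2,\ \ |s|<\bar\rho_v/\eta\}$$
has probability at least $1-17\eta$. On $E$, the first inequality of (8) gives $\bar\rho_v\le1+\eta+2\eta\bar\rho_v+2\eta^2$. It follows that, on $E$,
$$\bar\rho_v\le1+4\eta,\qquad|s|<2/\eta\le\eta\sqrt k.\tag{11}$$

*Step 3: a thin slab has large probability.* Fix a point of $E$. By (11), if $|\langle\sigma,y_w\rangle|<\sqrt\eta$, then $\tau^-_{w,\sigma}<s<\tau^+_{w,\sigma}$.

Write $y_w=\sqrt k\rho_we$ with $\|e\|=1$. Since $\rho_w(2-\rho_w)\le1$, the inequality $|\langle\sigma,y_w\rangle|<\sqrt\eta$ holds whenever $\sqrt k|\langle\sigma,e\rangle|<\sqrt\eta\,(2-\rho_w)_+$. By (6), the fraction of such $\sigma$ is at least
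$$\Pr\big(|Z|<\sqrt\eta\,(2-\rho_w)_+\big)-\eta\ \ge\ \sqrt{2/\pi}\,e^{-2\eta}\sqrt\eta\,(2-\rho_w)-\eta.$$
Averaging over $w\sim v$ and using (11), we obtain
$$\operatorname*{avg}_{w,\sigma}\Pr(\tau^-_{w,\sigma}<s<\tau^+_{w,\sigma})\ge(1-17\eta)\Big(\sqrt{2/\pi}\,e^{-2\eta}(1-4\eta)\sqrt\eta-\eta\Big).$$

By Lemmas 4 and 5.1, the left side is at most $(1+\eta)\beta(\sqrt\eta+\eta)+3\eta$. Dividing by $\sqrt\eta$ shows that $\beta\ge\sqrt{2/\pi}-C\sqrt\eta$ for an absolute constant $C$. Since $L=1$ and $\delta=(1-\eta)\sqrt p$, the theorem follows by choosing $\eta$ small in terms of $\gamma$ and taking $\varepsilon_0=\varepsilon_\eta$. ∎

Let $\beta^*$ be the infimum of all $\beta$ for which a $\beta$-smooth, $(\delta,\varepsilon)$-sound scheme exists. For $n=2$, the infimum is taken over separable schemes. For $n\ge3$, it may be taken over separable schemes or over all schemes.

**Theorem 2.** *Let $n\ge2$.*

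1. *For every $\gamma>0$ there are $\varepsilon_1>0$ and $p_1$, depending only on $\gamma$, such that for $p\ge p_1$ and $0\le\varepsilon\le\varepsilon_1L$,*
$$\Big(\sqrt{2/\pi}-\gamma\Big)\frac{L\sqrt p}\delta\ \le\ \beta^*\ \le\ \sqrt{2/\pi}\,\frac{L\sqrt{p+1}}\delta.$$
2. *There is an absolute constant $c>0$ such that $\beta^*\ge cL\sqrt p/\delta$ for all $p\ge1$ and $0\le\varepsilon\le cL$.*

*Proof.* Claim 1 follows from Proposition 1, Lemma 1 and Theorem 1.

For claim 2, use claim 1 with $\gamma=1/2$ when $p\ge p_1$. When $p<p_1$, apply (2) to the field of Lemma 1 with $f=L|x_1|$, $g=0$ and $x=\pm2\delta e_1$. That field is $\beta$-Lipschitz in $x$ and has $T_x0=0$. Hence $4\delta\beta\ge2L-20\varepsilon\ge L$ for $\varepsilon\le L/20$, and so $\beta\ge L\sqrt p/(4\sqrt{p_1}\,\delta)$. ∎

In two remaining cases, no agent is free to hold the cancelling linear function of Lemma 1. A fixed-point argument takes its place.

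**Corollary 1.** *Consider a $\beta$-smooth scheme with $n=2$, or a separable one with $n=1$. Suppose that:*

1. *for every instance, $\|\nabla\Phi(x)\|\le\varepsilon/2$ implies that $x$ is $(\delta,\varepsilon)$-stationary for $F$;*
2. *$\nabla S_i(f-\langle a,\cdot\rangle,0)(x)$ and $\nabla S_i(0,f-\langle a,\cdot\rangle)(x)$ are continuous in $a$ wherever they are defined.*

*If $p$ exceeds an absolute constant and $\varepsilon/L>0$ is below an absolute constant, then $\beta\ge L\sqrt p/(32\delta)$.*

*Proof.* Put $A_xf=\nabla S_1(f,0)(x)$, $B_xg=-\nabla S_n(0,g)(x)$ and $\varepsilon'=n\varepsilon$, and assume $\varepsilon'\le L/6$. The map $x\mapsto A_xf$ is $2\beta$-Lipschitz. By the first hypothesis,
$$\|A_xf-B_xg\|\le\varepsilon'/2\ \Longrightarrow\ 0\in\partial_\delta(f-g)(x)+\varepsilon'\mathbb B.\tag{12}$$
Taking one of the two functions to be linear shows that $A_xf$ and $B_xf$ lie in $\partial_\delta f(x)+\varepsilon'\mathbb B$.

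For $f\in\mathcal C_{L/3}$, the continuous map $a\mapsto a+A_x(f-\langle a,\cdot\rangle)$ therefore sends $\frac L2\mathbb B$ into itself. Let $T_xf$ be a fixed point, which exists by Brouwer's theorem. Then $A_x(f-\langle T_xf,\cdot\rangle)=0$. Define $T'_xg$ in the same way from $B_x$.

If $\|x-x'\|\le\varepsilon'/(4\beta)$, then (12) applies to $f-\langle T_{x'}f,\cdot\rangle$ and $g-\langle T'_xg,\cdot\rangle$. It gives
$$T_{x'}f-T'_xg\in\partial_\delta(f-g)(x)+\varepsilon'\mathbb B.$$
In particular, $\|T_{x'}g-T'_xg\|\le\varepsilon'$. Thus $T$ satisfies (2) with error $2\varepsilon'$, and $T_xf$ changes by at most $2\varepsilon'$ over a distance $\varepsilon'/(4\beta)$. Subdividing segments shows that $T$ is an $(L/3,8\beta,\delta,2\varepsilon')$-field. Theorem 1 with $\gamma=\sqrt{2/\pi}-3/4$ gives $8\beta\ge L\sqrt p/(4\delta)$. ∎

The ball average satisfies both hypotheses, so the order in Corollary 1 is also optimal.

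## IV. Comparison with the Moreau Surrogate

The scheme of [1] is $S_i(f,g)=M_\mu f-M_\mu g$, where $M_\mu f(x)=\min_z\{f(z)+\|z-x\|^2/(2\mu)\}$. It is $(1/\mu)$-smooth in every dimension.

### A. A Trap on a Linear Objective

Take $p=1$, $n=2$ and
$$f_1=|x|,\quad g_1=2|x|,\quad f_2=|x|+x/2,\quad g_2=0.$$
Then $F(x)=x/4$. Writing $\Pi_I$ for the projection onto an interval $I$, we have
$$2\Phi'(x)=\Pi_{[-1,1]}(x/\mu)+\Pi_{[-1/2,\,3/2]}(x/\mu)-\Pi_{[-2,2]}(x/\mu).$$
Hence $\Phi(x)=x^2/(4\mu)$ near zero, and $0<\Phi'(x)\le x/(2\mu)$ for all $x>0$. For every $\mu$, gradient descent with a fixed step at most $\mu$ converges to zero from every positive starting point. Zero is DC critical, although $F'(0)=1/4$.

### B. What the Moreau Surrogate Guarantees

Let $\bar f$ and $\bar g$ be the averages of the $f_i$ and of the $g_i$. A point $x$ is DC critical if $\partial\bar f(x)\cap\partial\bar g(x)\ne\emptyset$. Lemma 2 of [1] states that averaging the proximal points at a zero of $\nabla\Phi$ gives a critical point. This is proved in [2] for $n=1$, but it fails for $n=2$.

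To see this, take $f_1=2|x|$, $f_2=x$ and $g_1=g_2=0$. The surrogate is stationary at $-\mu$, where the proximal points of $f_1$ and $f_2$ are $0$ and $-2\mu$. Their average is $-\mu$, whereas the only critical point is $0$.

An approximate version does hold, as the error bound for proximal averages [19] suggests. The vector $a_i=\nabla M_\mu f_i(x)$ lies in $\partial f_i(x-\mu a_i)$. Hence, for all $z$,
$$f_i(z)-f_i(x)-\langle a_i,z-x\rangle\ge-\mu\|a_i\|(L-\|a_i\|)\ge-\mu L^2/4,$$
and likewise for $g_i$. At a zero $x$ of $\nabla\Phi$, the functions $\bar f$ and $\bar g$ thus have a common $(\mu L^2/4)$-subgradient. By the Brøndsted–Rockafellar theorem [20], each has a subgradient within $\mu L^2/(4\delta)$ of this vector, at some point within $\delta$ of $x$. Approximate DC criticality is therefore compatible with dimension-free smoothness.

## V. Conclusion

We determined how smooth a surrogate for problem (1) can be when it is built locally and its stationary points must be Goldstein stationary. The optimal constant is asymptotically $\sqrt{2/\pi}\,L\sqrt p/\delta$. Dropping either requirement removes the dependence on dimension: Lasry–Lions regularization smooths the whole objective at once, and the Moreau scheme certifies only approximate DC criticality.

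The result bounds the smoothness constant, and hence the step size $1/\beta$ used by methods such as `DDC-Consensus`. It is not a lower bound on the communication of all algorithms, and other methods reach Goldstein stationarity at nearly dimension-free cost [21]. The constant error $\varepsilon/L$ allowed by our proof is very small, and we have not determined its largest possible value.

## References

[1] V. Khatana and M. V. Salapaka, "Distributed difference of convex optimization," arXiv:2407.16728, 2024.

[2] K. Sun and X. A. Sun, "Algorithms for difference-of-convex programs based on difference-of-Moreau-envelopes smoothing," *INFORMS J. Optim.*, 2023.

[3] A. A. Goldstein, "Optimization of Lipschitz continuous functions," *Math. Program.*, 1977.

[4] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, 1986.

[5] G. Kornowski, D. Liu, and K. Talwar, "Improved sample complexity for private nonsmooth nonconvex optimization," arXiv:2410.05880, 2024.

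[6] F. Yousefian, A. Nedić, and U. V. Shanbhag, "On stochastic gradient and subgradient methods with adaptive steplength sequences," *Automatica*, 2012.

[7] T. Lin, Z. Zheng, and M. I. Jordan, "Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization," *NeurIPS*, 2022.

[8] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright, "Randomized smoothing for stochastic optimization," *SIAM J. Optim.*, 2012.

[9] G. Kornowski and O. Shamir, "Oracle complexity in nonsmooth nonconvex optimization," arXiv:2104.06763, 2021.

[10] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis, "Deterministic nonsmooth nonconvex optimization," arXiv:2302.08300, 2023.

[11] G. Kornowski, "The exponential price of determinism in nonsmooth nonconvex optimization," arXiv:2609.23837, 2026.

[12] K. Przesławski and D. Yost, "Continuity properties of selectors and Michael's theorem," *Michigan Math. J.*, 1989.

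[13] J. Lindenstrauss, "On nonlinear projections in Banach spaces," *Michigan Math. J.*, 1964.

[14] K. J. McConway, "Marginalization and linear opinion pools," *J. Amer. Statist. Assoc.*, 1981.

[15] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Math.*, 1990.

[16] N. J. Kalton and J. W. Roberts, "Uniformly exhaustive submeasures and nearly additive set functions," *Trans. Amer. Math. Soc.*, 1983.

[17] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, 2008.

[18] F. H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[19] Y. Yu, "Better approximation and faster algorithm using the proximal average," *NeurIPS*, 2013.

[20] A. Brøndsted and R. T. Rockafellar, "On the subdifferentiability of convex functions," *Proc. Amer. Math. Soc.*, 1965.

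[21] Y. Wan, L. Xue, H. Bai, T. Wei, and M. Song, "Dimension-free decentralized nonsmooth nonconvex stochastic optimization," arXiv:2610.05789, 2026.
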